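\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Gram Matrices With and Without\\ Smooth Factors of Prescribed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-dependent Gram matrix describes points moving in $r$ dimensions when $G(t)=X(t)^HX(t)$ for an $r\times N$ matrix $X(t)$. For data given on an interval or a uniform grid, we determine the least possible size of the $m$th derivative of such a factor, up to a constant depending only on $m$, $N$ and $r$. It is governed by approximation with polynomial factors of the same size, and it can be tested on a bounded number of time instants at once. In the real case, samples of rank $r$ must come with an orientation, and we show that this requirement cannot be dropped in general. We also show that, unlike for polynomials, the rank does not control the number of rows. For $N\ge2$ and $m\ge 2^{N+1}$ there is a real Gramian of rank at most one whose smallest real factor with bounded $m$th derivative has $N+1$ rows, which is the largest number possible.
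\end{abstract}

\section{Introduction}

The factors of a positive semidefinite polynomial matrix on the real line are well understood. A real $N\times N$ one has a real factor with $N+1$ rows \cite{BPSV}, and its determinant, if nonzero, decides whether $N$ rows suffice \cite{HS}. Tabaghi and Dokmani\'c \cite{TD} asked which real polynomial Gramians of rank $d$ have real factors with $d$ rows. Much less is known for differentiable Gramians. Bony \cite{Bony} proved that a nonnegative $C^{2m}$ function of one variable is a sum of two squares of $C^m$ functions. Korobenko and Sawyer \cite{KS} gave sufficient conditions for a matrix function to have a $C^{2,\alpha}$ factor with some finite number of rows. Prescribing the number of rows turns factorization into the problem of lifting a curve from an orbit space. Smooth lifts are known under a non-flatness assumption \cite{AKLM}, and Parusi\'nski and Rainer \cite{PR} obtained Lipschitz and $C^1$ lifts of sufficiently differentiable curves without it.

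Here we give necessary and sufficient conditions, up to constants, for every order of smoothness $m$ and every number of rows $r$. For data on an interval or a uniform grid, a factor with bounded $m$th derivative exists exactly when the data have Taylor expansions by $r\times N$ polynomial matrices, up to a rotation at each time (Theorem~\ref{thm:taylor}). From this we derive a finiteness principle: it is enough that every $k$ samples have such a factor with a common bound, where $k$ does not depend on the number of samples (Theorem~\ref{thm:finite}). Both results allow noise. In the real case both treat the orientation of rank-$r$ samples as part of the data; without it the finiteness principle fails for $r=N=2$ and $m\ge4$ (Proposition~\ref{prop:orient}). Finiteness principles are known for interpolation \cite{Whitney,Fefferman} and for smooth selection from convex sets \cite{FIL}. The sets from which we select are orbits of a rotation group, which are not convex.

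The problem arises in the localization of moving points \cite{TDV}. The pairwise distances of $N+1$ points determine the Gramian of their positions relative to one of them, and a real factor with $r$ rows is a set of trajectories in $\R^r$. The trajectories in \cite{TDV} are polynomial or bandlimited. We ask only for bounded acceleration, bounded jerk, and so on. The ambient dimension then has to be treated as a constraint in its own right. For $m\ge2^{N+1}$, points that are collinear at every instant can need $N+1$ dimensions in order to move smoothly (Theorem~\ref{thm:rankone}).

\subsection{Notation}

We fix integers $m,N\ge1$. The field $\F$ is $\R$ or $\C$. The group $\U(r)$ is $SO(r)$ if $\F=\R$ and the unitary group if $\F=\C$. For $B\in\F^{r\times N}$, $|B|$ is the Frobenius norm and $s_1(B)\ge s_2(B)\ge\cdots$ are the singular values, padded with zeros. The vector of $r\times r$ minors of $B$ is $\wedge B$. We put
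\[
\delta(B,B')=\min_{U\in\U(r)}|UB-B'|.
\]
For a function $F$ on an interval $J$ with Lipschitz $(m-1)$st derivative, let
\[
[F]_J=\|F^{(m)}\|_{L^\infty(J)},\qquad \|F\|_J=\max_{0\le j\le m}|J|^{j-m}\|F^{(j)}\|_{L^\infty(J)}.
\]
For other $F$ we set $[F]_J=\infty$. Both quantities are invariant under the \emph{rescaling} $F(t)\mapsto s^{-m}F(t_0+st)$. A set $E\subset J$ is \emph{$h$-dense} if it meets every subinterval of $J$ longer than $h$.

The positive constants $C$ and $c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m,N,r$ and on any bounds $A,D$ in the statement being proved.

\section{Existence and comparison of factors}

We will use the following known facts.
\begin{itemize}
\item Fact 1: A real positive semidefinite $N\times N$ polynomial matrix equals $Y^TY$ for a real $(N+1)\times N$ polynomial matrix $Y$; see \cite{BPSV} and \cite[Corollary 2.8]{HS}.
\item Fact 2: The minimum of $|UB-B'|$ over all orthogonal (for $\F=\C$, unitary) $U$ depends only on $B^HB$ and $B'^HB'$, and not on the number of rows. It is a metric on positive semidefinite matrices, the Bures metric \cite{BJL}.
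\item Fact 3: In the real case some reflection moves $B$ by only $2s_r(B)$. Hence $\delta$ equals the Bures distance if $\F=\C$ or if one of the two matrices has rank less than $r$. A real matrix of rank $r$ is determined up to $\U(r)$ by its Gramian and one sign, its \emph{orientation}.
\item Fact 4: By Taylor's formula and Lagrange interpolation, $\|F\|_J\le C([F]_J+|J|^{-m}\sup_E|F|)$ if $E$ is $c|J|$-dense in $J$. A sequence with $[F_n]\le L$ that is bounded at $m$ distinct points has a locally uniformly convergent subsequence, and the limit satisfies $[F]\le L$.
\end{itemize}

\subsection{Differences between smooth and polynomial Gram matrices}

Even polynomial factors need not be related by a constant rotation: $t+i$ and $t-i$ both factor $1+t^2$. For smooth Gramians this is the main difficulty. Polynomial approximations found near different times may be related only by a rapidly varying rotation. Moreover, a bound on the $m$th derivative leaves the polynomial part of a factor arbitrarily large, so rotations cannot simply be cut off. We will match local factors by rational rotations and then cancel the resulting poles. Exact pole cancellation by rational unitary matrices is a standard tool in spectral factorization \cite{JLE,HS}; we need an approximate version with uniform bounds.

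\section{Main results}

We represent the data by an arbitrary function $\Gamma:E\to\F^{r\times N}$ on a set of times $E$. It can be any pointwise factor of the Gramian, and it need not be continuous or measurable. We want to
\begin{align*}
&\text{find} && X:\R\to\F^{r\times N}\\
&\text{such that} && [X]\le L\ \text{ and }\ \delta(X(t),\Gamma(t))\le\eps\ \text{ for } t\in E.
\end{align*}
For $\eps=0$ this asks that $X^HX=\Gamma^H\Gamma$ on $E$, with matching orientations wherever real data have rank $r$. Our first result is proved in Appendix~\ref{app:taylor}.

\begin{theorem}\label{thm:taylor}
Let $I$ be a closed interval, possibly unbounded, let $h\ge0$ and $L>0$, and let $E$ be $h$-dense in $I$. Suppose that for every $\lambda\in I$ there is $Y_\lambda\in\F^{r\times N}[t]$ of degree less than $m$ with
\begin{equation}\label{eq:contact}
\delta(\Gamma(t),Y_\lambda(t))\le L(h+|t-\lambda|)^m\qquad(t\in E).
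\end{equation}
Then there is $X:I\to\F^{r\times N}$ with $[X]_I\le CL$ and $\delta(X,\Gamma)\le CLh^m$ on $E$.
\end{theorem}

\begin{remark}
The condition is necessary. If $[X]_I\le L$ and $\delta(X,\Gamma)\le Lh^m$, the Taylor polynomials of $X$ satisfy \eqref{eq:contact}. The case $E=I$, $h=0$ is exact factorization.
\end{remark}

To pass to finitely many samples, we show that a neighborhood of an orbit is described, up to constants, by linear inequalities in the invariants.

\begin{lemma}\label{lem:linear}
For every $B_0\in\F^{r\times N}$ there is a vector $\Phi(B)$ of at most $C$ real affine functions of $B^HB$ (and of $\wedge B$ if $\F=\R$) with the following property. If one of $\delta(B,B_0)$ and $|\Phi(B)|$ is at most $A$, then the other is at most $C$.
\end{lemma}

\begin{proof}
Let $\Sigma=(B_0^HB_0+\Id)^{1/2}$ and $\pi=\prod_{j<r}(1+s_j(B_0))$. Define $\Phi=(\Phi_1,\Phi_2)$ by
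\[
\Sigma\Phi_1+\Phi_1\Sigma=B^HB-B_0^HB_0,\qquad \Phi_2=(\wedge B-\wedge B_0)/\pi,
\]
omitting $\Phi_2$ if $\F=\C$.

Suppose $\delta(B,B_0)\le A$, and rotate $B$ so that $|B-B_0|\le A$. In an eigenbasis of $\Sigma$, the $(i,j)$ entry of $B^HB-B_0^HB_0$ is $O(\Sigma_{ii}+\Sigma_{jj})$, so $\Phi_1$ is bounded. Multilinearity in the rows, in a frame where the rows of $B_0$ are orthogonal, bounds $\Phi_2$.

Conversely, suppose $|\Phi(B)|\le A$. The matrix $\Phi_1$ is Hermitian and $B^HB+\Id+\Phi_1^2=(\Sigma+\Phi_1)^2$. Consecutive terms of the list
\[
B^HB,\quad (\Sigma+\Phi_1)^2,\quad \Sigma^2,\quad B_0^HB_0
\]
are therefore at bounded Bures distance. So $|UB-B_0|\le C$ for an orthogonal or unitary $U$, and we are done unless $\F=\R$ and $\det U=-1$. In that case the first part gives $|\wedge B+\wedge B_0|\le C\pi$. Together with the bound on $\Phi_2$, this gives $\prod_{j\le r}s_j(B_0)=|\wedge B_0|\le C\pi$. Hence $s_r(B_0)\le C$, and the reflection in Fact 3 corrects the sign of $\det U$.
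\end{proof}

\begin{theorem}\label{thm:finite}
Let $E$ be a closed interval or an arithmetic progression, bounded or not. Let $L>0$, $\eps\ge0$ and $k=2mN^2+rm\binom Nr$. Suppose that for every $S\subset E$ with at most $k$ elements there is $X_S:\R\to\F^{r\times N}$ with $[X_S]\le L$ and $\delta(X_S,\Gamma)\le\eps$ on $S$. Then there is $X:\R\to\F^{r\times N}$ with $[X]\le CL$ and $\delta(X,\Gamma)\le C\eps$ on $E$.
\end{theorem}

\begin{proof}
We may assume that $L=1$ and that $E$ has more than $k$ elements. Let $h_0$ be the step of $E$, with $h_0=0$ for an interval, and let $h=\max(h_0,\eps^{1/m})$. If this is zero, run the argument with any $h>0$ and let $h\to0$ using Fact 4.

Fix $\lambda$ and a finite set $E'\subset E$. Put $w_t=(h+|t-\lambda|)^m$, and let $\Phi_t$ be the function that Lemma~\ref{lem:linear} attaches to $\Gamma(t)/w_t$. For polynomial matrices $Y$ of degree less than $m$, the coordinates of $\Phi_t(Y(t)/w_t)$ are affine in the coefficients of $Y^HY$ and, if $\F=\R$, of $\wedge Y$. As $t$ ranges over $E'$, these functions of $Y$ span a real vector space of dimension at most $k$.

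Following Auerbach, choose among them a basis of largest absolute determinant. By Cramer's rule, each of the functions is a combination of the basis with coefficients in $[-1,1]$. Let $S$ be the set of times used by the basis, and let $Y$ be the Taylor polynomial of $X_S$ at $\lambda$. Then $\delta(Y(t),\Gamma(t))\le w_t$ on $S$. Lemma~\ref{lem:linear}, used in both directions, gives $\delta(Y(t),\Gamma(t))\le Cw_t$ on $E'$.

These inequalities define a compact set of polynomials once $E'$ has $m$ elements. Hence one $Y_\lambda$ satisfies them on all of $E$. Theorem~\ref{thm:taylor} now gives $X$ on the convex hull of $E$, with $[X]\le C$ and error at most $Ch^m$. Extend $X$ by its Taylor polynomials at the endpoints. If $h^m=\eps$ we are done. If $h=h_0$, remove the error at each grid point by adding a bump of width $h/2$ and height $O(h^m)$.
\end{proof}

\begin{remark}
Let $G$ have rank at most $r$ if $\F=\C$, or less than $r$ if $\F=\R$. By Fact 3, the theorem is then a statement about $G$ alone: if every $k$ samples have an $r$-row factor with $[X]\le L$, then all samples have one with $[X]\le CL$. For points spanning $\R^3$, the data that obey the finiteness principle are the distances together with the signed volumes.
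\end{remark}

The orientation cannot be omitted.

\begin{proposition}\label{prop:orient}
Let $m\ge4$. For every $b\ge2$ there is a real positive definite $2\times2$ Gramian $G$ on $[-b,b]$ with the following properties. Any $k$ samples of $G$ have a real $2\times2$ factor with $[X]\le C_k$, where $C_k$ does not depend on $b$. Every real $2\times2$ factor of $G$ on $[-b,b]$ has $[X]\ge cb^{m-3}$.
\end{proposition}

\begin{proof}
Put $M=b^m$ and
\[
Y=\begin{bmatrix}M^2&Mt^{m-1}\\-Mt^{m-2}&0\end{bmatrix},\qquad \det Y=M^2t^{2m-3}.
\]
Let $y$ be the first column, let $u$ be $y/|y|$ rotated by $90^\circ$, and let $z=\det Y/|y|$. The derivatives of $u$ and $z$ on $[-1,1]$ are bounded independently of $b$. For a function $g$, obtain $X_g$ by adding $(g-z)u$ to the second column of $Y$. Then $\det X_g=|y|g$, and $X_g^TX_g$ depends only on $g^2$. Take $g_0=(z^2+\chi^2)^{1/2}$, where $\chi$ is a fixed bump supported in $[-1,1]$ with $\chi(0)=1$. Let $G=X_{g_0}^TX_{g_0}$.

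Any $k$ times leave a gap of length $2/(k+1)$ in $[-1,1]$. Let $\theta$ step smoothly from $-1$ to $1$ inside this gap. Then $X_{\theta g_0}$ factors the $k$ samples. Since $\theta g_0=z$ outside $[-1,1]$, we have $[X_{\theta g_0}]\le C_k$.

Now let $X$ factor $G$, with $[X]=L\le b^{m-3}$. Its determinant never vanishes, so we may assume $\det X=|y|g_0$. Let $T$ be its Taylor polynomial at $0$. Since $|X|\le CM^2$ and $|X-T|\le Lb^m\le M^2$,
\[
M^{-2}\det T=|t|^{2m-3}+O(Lb^m)\qquad(1\le|t|\le b).
\]
The polynomial $M^{-2}\det T-t^{2m-3}$ is thus $O(Lb^m)$ on $[1,b]$, and hence also at $-b$. This gives $2b^{2m-3}\le CLb^m$.
\end{proof}

We turn to the number of rows that a smooth factor can require.

\begin{corollary}\label{cor:rows}
Suppose $G=X_0^TX_0$ on a closed interval, where $X_0$ is real, has $N$ columns and any number of rows, and $[X_0]\le L$. Then $G$ has a real factor $X$ with $N+1$ rows and $[X]\le C(m,N)L$.
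\end{corollary}

\begin{proof}
Let $T_\lambda$ be the Taylor polynomial of $X_0$ at $\lambda$. By Fact 1, $T_\lambda^TT_\lambda=Y_\lambda^TY_\lambda$ with $N+1$ rows. The diagonal entries show that $\deg Y_\lambda<m$. If $L=0$, take $X=Y_\lambda$. Otherwise, by Facts 2 and 3, any pointwise factor $\Gamma$ of $G$ with $N+1$ rows satisfies \eqref{eq:contact} with $h=0$.
\end{proof}

A real polynomial Gramian of rank one has a complex factor with one row \cite{TD}, and hence a real factor with two. For bounded $m$th derivatives, low rank need not help at all. The next result is proved in Appendix~\ref{app:rankone}.

\begin{theorem}\label{thm:rankone}
Let $N\ge2$ and $m\ge2^{N+1}$. There is a compactly supported real $N\times N$ Gramian $G\in C^{2m}(\R)$, of rank at most one at every point, that has a real $C^m$ factor with $N+1$ rows but no real factor with $N$ rows and locally bounded $m$th derivative.
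\end{theorem}

Separating real and imaginary parts shows that a complex factor of this $G$ with bounded $m$th derivative needs more than $N/2$ rows.

\section{A Question about Irregular Sampling}

The uniform spacing in Theorem~\ref{thm:finite} ensures that all samples resolve the motion at the same scale. When sampling times cluster at many scales, polynomial factors that fit the same data can have very different Gramians between the samples. Our argument does not give exact interpolation in that case, and we leave it open.

\begin{question}
Does Theorem~\ref{thm:finite} hold for arbitrary finite sets $E\subset\R$, with $k$ and $C$ depending only on $m$, $N$ and $r$?
\end{question}

\section{Conclusion}

For oriented data on an interval or a uniform grid, smooth factorization in a prescribed dimension reduces, up to constants, to approximation by polynomial factors in that dimension. Whenever no smooth trajectories fit the data, a bounded number of samples already shows this, up to the same kind of constant. The least admissible real dimension is at most $N+1$, and for large $m$ this bound is attained by a Gramian of rank one.

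\appendix

\section{Key technical lemmas}

\subsection{Algebraic and rational functions}

A function is \emph{$A$-tame} on $J$ if it extends holomorphically to the disc of radius $2|J|$ about the midpoint of $J$, and satisfies $p(t,f(t))=0$ for a nonzero polynomial $p$ of degree at most $A$. Tameness passes to subintervals. With a controlled change of $A$, it is preserved by sums, products and conjugation, and by quotients and square roots that remain holomorphic.

A rational function $f$ is \emph{bounded off its poles} if, for every $A'$, we have $|f(z)|\le C(A')$ at all complex $|z|\le A'$ whose distance from the poles is at least $1/A'$. Both notions, and the degree of a rational matrix, are understood entrywise. A \emph{rational rotation} is a rational matrix over $\F$ with values in $\U(r)$ on $\R$.

The next lemma collects inequalities of Bernstein--Remez type; compare \cite{RY}.

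\begin{lemma}\label{lem:remez}
(a) If $f$ is $A$-tame on $J=[0,1]$ and $E$ is $c$-dense in $J$, then $|f|\le C\sup_E|f|$ on the disc $|z-\frac12|\le1$. In particular $\|f\|_J\le C\sup_E|f|$.

(b) Let $f$ be rational of degree at most $D$. If $|f|\le A$ at $D+1$ points of $[-A,A]$ that are at least $1/A$ apart, then $f$ is bounded off its poles. In particular, a rational rotation $U$ of degree at most $D$ is bounded off its poles, and $|U^{(j)}(t)|\le C\operatorname{dist}(t,\text{poles})^{-j}$ for real $t$ and $j\le m$.
\end{lemma}

\begin{proof}
Write $\|p\|$ for the largest modulus of a coefficient of a polynomial $p$ of bounded degree. Factoring $p$ shows that $|p(z)|\asymp\|p\|$ if $z$ is bounded and stays away from the roots. In (b), write $f=p/q$ in lowest terms. Lagrange interpolation gives $\|p\|\le C\|q\|$, and the claim follows. The derivative bound follows by rescaling and Cauchy's estimate.

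In (a), we may assume $f\ne0$ and $\sum_ip_i(z)f(z)^i=0$ with $p_0\ne0$. Choose a circle about $\frac12$ of radius between $1$ and $\frac32$, and a vertical segment joining it to a point of $E$, both staying away from the roots of the nonzero $p_i$. On their union the two largest terms of the sum are nonzero and comparable. So $\log|f|$ lies within $C$ of one of the boundedly many numbers $(l-i)^{-1}\log(\|p_i\|/\|p_l\|)$. By connectedness it varies by at most $C$. The maximum principle finishes the proof.
\end{proof}

\begin{lemma}[Rational alignment]\label{lem:align}
For every $D$ there is $n=n(D,N,r)$ with the following property. Let $R,Y$ be rational $r\times N$ matrices over $\F$ of degree at most $D$. Suppose that $\delta(R,Y)\le A$ at $n$ points of $[-A,A]$ that are at least $1/A$ apart. Then there is a rational rotation $V$, of degree at most $C$, such that $VR-Y$ is bounded off its poles.
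\end{lemma}

\begin{proof}
At each of the points choose $U_t\in\U(r)$ with $|U_tR(t)-Y(t)|\le A$. Cover $\U(r)$ by finitely many sets of diameter at most one. After a constant rotation of $R$, a fraction $c(r)$ of the points satisfy $|U_t-\Id|\le1$. Call these points good.

For skew-Hermitian $\Theta$ over $\F$, the Cayley transform $V=(\Id-\Theta)^{-1}(\Id+\Theta)$ lies in $\U(r)$, and
\[
(\Id-\Theta)(VR-Y)=\Theta(R+Y)+R-Y .
\]
For real $t$ let $\Theta(t)$ minimize $|\Theta(R+Y)+R-Y|^2+|\Theta|^2$. This is a positive definite least squares problem. Hence $\Theta(t)$, its Cayley transform $V(t)$, and $VR-Y$ are rational, of degree bounded in terms of $D,N,r$ only.

At a good point, the competitor $(U_t-\Id)(U_t+\Id)^{-1}$ shows that the minimum is at most $C$. Since $(\Id-\Theta)^{-1}$ is a contraction, $|VR-Y|\le C$ there. For large $n$, Lemma~\ref{lem:remez}(b) applies.
\end{proof}

Part (a) of the next lemma is a form of the Blaschke--Potapov factorization \cite{Potapov}. We include a proof that covers both fields.

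\begin{lemma}\label{lem:split}
Let $V$ be a rational rotation of degree at most $D$.

(a) Let $\Lambda$ be a conjugation-invariant set of poles of $V^{\pm1}$. Then $V=V_1U$ with rational rotations of degree at most $C$, where $U^{\pm1}$ have poles only in $\Lambda$ and $V_1^{\pm1}$ have none in $\Lambda$.

(b) If $J$ is compact and $[X]_J\le A$, then $VX=R+F$ with $\|F\|_J\le C$, where $R$ is rational over $\F$, has degree at most $C$, and has no real poles.
\end{lemma}

\begin{proof}
(a) Write $f^\#(z)=f(\bar z)^H$, so that $V^{-1}=V^\#$. Take a real polynomial $q$ of bounded degree, with roots in $\Lambda$, such that $qV^{-1}$ is holomorphic on $\Lambda$. Let $\mathcal L$ be the space of vectors $u=w/q$, with $w\in\C^r[t]$ and $\deg w\le\deg q$, such that $Vu$ is holomorphic on $\Lambda$.

The requirement at $z\in\Lambda$ imposes $\operatorname{ord}_z\det(qV^{-1})$ linear conditions on $w$. The orders of $\det V$ at $z$ and $\bar z$ cancel, so there are $r\deg q$ conditions in total. Thus $\dim\mathcal L\ge r$.

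For $u,u'\in\mathcal L$, the function $u^\#u'=(Vu)^\#Vu'$ has no poles and is bounded at infinity, so it is constant. This defines an inner product on $\mathcal L$. Take $r$ orthonormal elements as the columns of $U^{-1}$, and put $V_1=VU^{-1}$. If $\F=\R$, then $\mathcal L$ is stable under conjugation of coefficients, so the columns can be chosen real and with determinant one. The claims about $U$ and $V_1^{-1}$ follow by applying $\#$.

(b) By (a), $V$ is a product of boundedly many rational rotations, each with poles in a single pair $\{z,\bar z\}$. Apply these one at a time to a decomposition $R+F$ with $[F]_J\le C$, starting from $R=0$. Before applying a factor $U$, move into $R$ the Taylor polynomial of $F$ at the point $t_0\in J$ nearest to $z$. Then
\begin{equation}\label{eq:leibniz}
|F^{(j)}(t)|\le C|t-t_0|^{m-j},\qquad |U^{(j)}(t)|\le C|t-t_0|^{-j},
\end{equation}
so $[UF]_J\le C$ by Leibniz's rule. At the end, move one more Taylor polynomial into $R$.
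\end{proof}

\begin{lemma}[Pole removal]\label{lem:poles}
Let $X=R+F$ on a compact interval $I$, with $[F]_I\le A$. Let $R$ be rational over $\F$ of degree at most $A$, with no real poles and with polynomial part of degree less than $m$. For each pole $z$, let $t_z$ be the nearest point of $I$. Suppose that $t_z$ lies in an interval $J_z\subset I$ of length at least $|z-t_z|/A$, on which $\delta(X,X_z)=0$ for some $X_z$ with $[X_z]_{J_z}\le A$. Then there is a rational rotation $U$ with $[UX]_I\le C$.
\end{lemma}

\begin{proof}
We induct on the number of distinct poles of $R$. If there are none, take $U=\Id$. Otherwise pick a pole $z$ and rescale so that $t_z=0$ and $|z|=1$. Move the Taylor polynomial of $F$ at $0$ into $R$, and let $T$ be the Taylor polynomial of $X_z$ at $0$. Then $\delta(R,T)\le C$ on $J_z\cap[-1,1]$. Lemma~\ref{lem:align} gives $V$ such that $W=VR-T$ is bounded off its poles.

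Let $\Omega$ be the union of two discs about $z$ and $\bar z$, with a common radius in $[\frac14,\frac12]$. Choose the radius so that $\partial\Omega$ is at distance at least $c$ from the poles of $R$ and $V^{\pm1}$. Apply Lemma~\ref{lem:split}(a) to the poles of $V^{\pm1}$ in $\Omega$. Then
\[
UR=V_1^{-1}T+V_1^{-1}W .
\]
The first term is holomorphic in $\Omega$, and the second is bounded on $\partial\Omega$. So the sum $R_1$ of the principal parts of $UR$ in $\Omega$ is, outside $\Omega$, the Cauchy integral of a bounded function on $\partial\Omega$. Since $\operatorname{dist}(\Omega,I)\ge\frac12$, we get $[R_1]_I\le C$. By the symmetry of $\Omega$, $R_1$ is defined over $\F$.

For $t\in I$ we have $\operatorname{dist}(t,\Omega)\ge|t-z|/2\ge|t|/2$. Hence \eqref{eq:leibniz} holds and $[UF]_I\le C$. Now write
\[
UX=(UR-R_1)+(UF+R_1).
\]
Every pole of $UR-R_1$ is a pole of $R$ outside $\Omega$. Its polynomial part has degree less than $m$, because $U$ is bounded at infinity. Since $\delta(UX,X)=0$, the induction hypothesis applies, with a larger $A$.
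\end{proof}

\subsection{Removing a row}

Suppose $\U(r)$ is not the trivial group. It is then transitive on the unit sphere. More precisely, for unit vectors $u,u'$ there is a skew-Hermitian $\Theta$ over $\F$ with $e^\Theta u=u'$ and $|\Theta|\le C|u-u'|$.

If $B$ has first column $b\ne0$, choose $Q\in\U(r)$ that maps $b$ to a positive multiple of the first coordinate vector, and write
\[
QB=\begin{bmatrix}\ell(B)\\ Z(B)\end{bmatrix},\qquad \ell(B)=b^HB/|b| .
\]
The matrix $Z(B)$ has $r-1$ rows and is defined up to $\U(r-1)$. If $|B|,|B'|\le AM$ and $|b|,|b'|\ge M/A$, then
\begin{equation}\label{eq:chol}
|\ell(B)-\ell(B')|+\delta(Z(B),Z(B'))\le C\delta(B,B'),\qquad s_j(Z(B))\asymp s_{j+1}(B).
\end{equation}
For the first claim, rotate so that $|B-B'|=\delta(B,B')$, and choose $Q'$ with $|Q-Q'|\le C|b-b'|/M$. For the second, clear the rest of the first row of $QB$ by column operations with bounded coefficients.

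For $b$ in a narrow cone about a fixed vector, Gram--Schmidt orthogonalization gives a choice $Q(b)$ that is analytic, algebraic and homogeneous of degree zero. Suppose $Y$ is $A$-tame on $[0,1]$, $|Y|\le AM$, and its first column satisfies $|y(t_0)|\ge M/A$. By Lemma~\ref{lem:remez}(a), $Y/M$ is Lipschitz in a complex neighborhood of $t_0$. Hence $Q(y)$, $\ell(Y)$ and $Z(Y)$ are $C$-tame on $[0,1]\cap[t_0-c,t_0+c]$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $Y$ be $A$-tame on $J$, and let $\|X_i-Y\|_J\le A$ for $i=0,1$. Suppose $\delta(X_0,X_1)\le\eps$ on a set $E\subset J$. Then there is $X$, equal to $X_0$ near the left end of $J$ and to $X_1$ near the right end, with $\|X-Y\|_J\le C$ and $\delta(X,X_0)\le C\eps$ on $E$.
\end{lemma}

\begin{proof}
We induct on $r$ and rescale to $|J|=1$. It suffices to make the transition on any subinterval with $[X-X_0]\le C$, because $X-X_0$ vanishes near the left end. Below, $\chi$ denotes a smooth step from $0$ to $1$ inside a subinterval of length at least $c$. The choice $X=X_0+\chi(X_1-X_0)$ works if $\U(r)$ is trivial, if $\eps\ge c$, or if that subinterval misses $E$.

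Let $M=\max_J(|X_0|+|X_1|)$, which we may assume positive. If $M<1$, then $[X_i]\le C$ by Lemma~\ref{lem:remez}(a). Pass to a subinterval of length $M^{1/m}$ that contains the maximum, and rescale it. By Fact 4 the hypotheses hold there with $Y=0$, a larger $A$, and $M=1$. So we may assume $M\ge1$. Then $\|Y\|_J$ and $\|X_i\|_J$ are at most $CM$.

We have $|X_0|+|X_1|\ge M/2$ on a subinterval of length $c$. By the first paragraph, we may assume that it contains a point $t_0\in E$ and that $\eps$ is small. After permuting columns, the first columns satisfy $|x_i(t_0)|\ge cM$. Add a bounded constant to $Y$ so that $Y(t_0)=X_0(t_0)$. Choose $\Theta$ with $|\Theta|\le C/M$ such that $e^\Theta x_1(t_0)$ is a positive multiple of $x_0(t_0)$. Put $X_2=e^\Theta X_1$, so that $\|X_2-Y\|_J\le C$.

On a subinterval $J'\ni t_0$ of length $c$, the vectors $x_0$, $x_2$, $y$ and $x_\chi=x_0+\chi(x_2-x_0)$ lie in one narrow cone and have length $\asymp M$. The four corresponding matrices $Q(\cdot)$ differ by $O(1/M)$ in $\|\cdot\|_{J'}$. Therefore $\ell(X_i)-\ell(Y)$ and $Z(X_i)-Z(Y)$ are bounded in that norm for $i=0,2$. By \eqref{eq:chol} and induction, we can glue $Z(X_0)$ to $Z(X_2)$ on $J'$, obtaining $\tilde Z$. Set
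\[
X=e^{-\chi\Theta}\,Q(x_\chi)^{-1}\begin{bmatrix}\ell(X_0)+\chi\,(\ell(X_2)-\ell(X_0))\\ \tilde Z\end{bmatrix}.
\]
This equals $X_0$ near the left end of $J'$ and $X_1$ near the right end. Relative to $X_0$, the rotation has changed by $O(1/M)$ and the last factor by $O(1)$, so $\|X-X_0\|_{J'}\le C$. On $E$ we have
\[
\delta(X,X_0)\le|\ell(X_2)-\ell(X_0)|+\delta(\tilde Z,Z(X_0))\le C\eps. \qedhere
\]
\end{proof}

The case without rotations is Whitney's classical construction.

\begin{lemma}\label{lem:whitney}
Let $h>0$, let $E$ be $h$-dense in a compact interval $J$, and let $f$ be a function on $E$. Suppose that for each $\mu\in J$ there is $g_\mu$ with $[g_\mu]_J\le A$ and $|f(t)-g_\mu(t)|\le A(h+|t-\mu|)^m$ on $E$. Then there is $g$ with $[g]_J\le C$ and $|f-g|\le Ch^m$ on $E$.
\end{lemma}

\begin{proof}
Replace $g_\mu$ by its Taylor polynomial at $\mu$. If $|J|\le10mh$, take any $g_\mu$. Otherwise let $|\mu-\mu'|\le4h$. Then $g_\mu-g_{\mu'}$ is $O(h^m)$ at $m$ points of $E$ that are at least $h$ apart and within $O(h)$ of $\mu$. So its $j$th derivative is $O(h^{m-j})$ near $\mu$. Patch the $g_\mu$ with a partition of unity at scale $h$.
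\end{proof}

\section{Proof of Theorem \ref{thm:taylor}}\label{app:taylor}

We may assume $L=1$. By Fact 4 we may also assume that $I$ is compact and $h>0$. We induct on $r$. If $\U(r)$ is trivial, the theorem is Lemma~\ref{lem:whitney}. So assume it holds for fewer than $r$ rows.

\subsection{Intervals on which the singular values are nearly constant}

\begin{lemma}\label{lem:regular}
For every $A$ there is $M_0$ with the following property. Let $J=[0,1]$, let $E$ be $h$-dense in $J$, and let $\Gamma$ have $r'\le r$ rows. Let $Y$ and $Y_\mu$, $\mu\in J$, be $A$-tame, with
\[
\delta(\Gamma(t),Y(t))\le A,\qquad \delta(\Gamma(t),Y_\mu(t))\le A(h+|t-\mu|)^m\qquad(t\in E).
\]
Suppose $s_j(Y(t))\le A\,s_j(Y(t'))$ for all $j$ and all $t,t'\in J$. If $r'<r$ or $\sup_J|Y|\ge M_0$, then there is $X$ with $\|X-Y\|_J\le C$ and $\delta(X,\Gamma)\le Ch^m$ on $E$.
\end{lemma}

\begin{proof}
We induct on $r'$. If $h\ge c$, take $X=Y$. So we may assume $h$ is as small as needed.

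If $\U(r')$ is trivial, then $Y_\mu-Y$ is tame and bounded on $E$, so $[Y_\mu-Y]\le C$ by Lemma~\ref{lem:remez}(a). Apply Lemma~\ref{lem:whitney} and Fact 4 to $\Gamma-Y$.

Otherwise let $M=\sup_J|Y|$, and let $M_0$ be large in terms of $A$. If $M<M_0$, then $r'<r$, and $\|Y\|_J$ and $\|Y_\mu\|_J$ are bounded by Lemma~\ref{lem:remez}(a). Replace $Y_\mu$ by its Taylor polynomial at $\mu$. Theorem~\ref{thm:taylor} for $r'$ rows and Fact 4 give $X$.

Suppose $M\ge M_0$. Then $|Y|\asymp M$ on $J$ and $\|Y_\mu\|_J\le CM$. Fix $t_0\in E$, and permute the columns so that the first column of $Y(t_0)$ is longest. On $J'=J\cap[t_0-c,t_0+c]$, the first columns of $Y$, of every $Y_\mu$, and of $\Gamma$ have length $\asymp M$. So \eqref{eq:chol} applies, and $\ell(Y)$, $\ell(Y_\mu)$, $Z(Y)$, $Z(Y_\mu)$ are tame on $J'$.

The argument for the trivial group gives $\tilde\ell$ with $\|\tilde\ell-\ell(Y)\|_{J'}\le C$ and $|\tilde\ell-\ell(\Gamma)|\le Ch^m$ on $E\cap J'$. The induction hypothesis gives $\tilde Z$ with $\|\tilde Z-Z(Y)\|_{J'}\le C$ and $\delta(\tilde Z,Z(\Gamma))\le Ch^m$ there. Then
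\[
X=Q(y)^{-1}\begin{bmatrix}\tilde\ell\\ \tilde Z\end{bmatrix}
\]
solves the problem on $J'$. Cover $J$ by a chain of boundedly many subintervals of such intervals, with disjoint overlaps of length $c$. Join the solutions by Lemma~\ref{lem:glue}.
\end{proof}

Let $q=11/10$. For $\lambda\in I$, let $\mathcal W_\lambda$ consist of the intervals $\lambda\pm[q^i,q^{i+2}]$, $i\in\mathbb Z$. Every point $t$ of $J\in\mathcal W_\lambda$ satisfies
\begin{equation}\label{eq:position}
4|J|<|t-\lambda|<6|J| .
\end{equation}
Let $p_j$ be the sum of the principal $j\times j$ minors of $Y_\lambda^HY_\lambda$. It is a polynomial of bounded degree, and $p_j\asymp(s_1(Y_\lambda)\cdots s_j(Y_\lambda))^2$ on $\R$. Call $J\in\mathcal W_\lambda$ \emph{exceptional} if some nonzero $p_j$ has a complex root within distance $|J|$ of $J$.

By \eqref{eq:position}, each root makes only boundedly many intervals exceptional. So $\mathcal W_\lambda$ has at most $n_0=n_0(m,N)$ exceptional members. On any other member, each $s_j(Y_\lambda)$ vanishes identically or varies by a bounded factor.

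Call a compact interval $I'\subset I$ \emph{large} if
\begin{equation}\label{eq:large}
\sup_J|Y_\lambda|\ge M_1|J|^m\quad\text{for all $\lambda\in I'$ and all $J\in\mathcal W_\lambda$ that meet $I'$}.
\end{equation}
The constant $M_1=M_1(m,N,r)$ is fixed in the next proof. Subintervals of large intervals are large. Let $\beta(I')$ be the infimum of those $A$ for which some $X$ has $[X]_{I'}\le A$ and $\delta(X,\Gamma)\le Ah^m$ on $E\cap I'$.

\subsection{Merging local factors}

\begin{lemma}\label{lem:merge}
There is a function $\Psi(A)\ge A$, depending only on $m,N,r$, with the following property. Let $I'$ be large and $\lambda\in I'$. If $\beta(J\cap I')\le A$ for every exceptional $J\in\mathcal W_\lambda$ that meets $I'$, then $\beta(I')\le\Psi(A)$.
\end{lemma}

\begin{proof}
On each side of $\lambda$, take the members of $\mathcal W_\lambda$ up to the first one that reaches the end of $I'$. Replace this last one by its intersection with $I'$, which keeps a fixed fraction of its length. We construct on each of these intervals $J$ a function $X_J$ with $\delta(X_J,\Gamma)\le Ch^m$ on $E\cap J$.

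Let $K_0=K_0(m,N,r)$ be large. If $|J|<K_0h$, take $X_J=Y_\lambda$. For the other intervals, \eqref{eq:contact} gives $\delta(\Gamma,Y_\lambda)\le C|J|^m$ on $E\cap J$. If $J$ is not exceptional, Lemma~\ref{lem:regular} applies after rescaling, with $Y=Y_\lambda$ and with bounds that depend only on $m,N,r$. We fix $M_1$ so that \eqref{eq:large} supplies its last hypothesis. This gives $\|X_J-Y_\lambda\|_J\le C$.

Suppose $J$ is exceptional and $|J|\ge K_0h$, and rescale it to $[0,1]$. By assumption there is $X_J'$ with $[X_J']\le A+1$ and error at most $(A+1)h^m$. Its Taylor polynomial $T$ satisfies $\delta(T,Y_\lambda)\le C$ on $E\cap J$. For large $K_0$, this set contains enough separated points for Lemma~\ref{lem:align}. So there is a rational rotation $V$ such that $VT-Y_\lambda$ is bounded off its poles. Put $X_J=VX_J'$. By Lemma~\ref{lem:split}(b),
\[
X_J=Y_\lambda+R_J+F_J,\qquad \|F_J\|_J\le C,
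\]
where $R_J$ is rational of bounded degree and has no real poles. Since $X_J-Y_\lambda$ is bounded on a subinterval of length $c$ away from the poles of $V$, Lemma~\ref{lem:remez}(b) shows that $R_J$ is bounded off its poles. Undo the rescaling, and put $R_J=0$ for all other $J$.

Let $J,J'$ be consecutive. In the middle third of their overlap, choose an interval of length $c|J|$ at distance at least $c|J|$ from the real parts of the poles of $R_J$ and $R_{J'}$. On it, $X_J-Y_\lambda$ and $X_{J'}-Y_\lambda$ have bounded norms, so Lemma~\ref{lem:glue} joins $X_J$ to $X_{J'}$. No gluing is needed near $\lambda$, where all pieces equal $Y_\lambda$. We obtain $X$ on $I'$ with $\delta(X,\Gamma)\le Ch^m$.

It remains to reduce the $m$th derivative. If $R_J\ne0$, let $J^\circ$ be the part of $J$ between its two gluing intervals, or between its gluing interval and the end of $I'$. Then $|J^\circ|\ge c|J|$. Take a rectangle symmetric about $\R$, with sides comparable to $|J|$, that meets $I'$ in $J^\circ$. We can arrange that its boundary is at distance at least $c|J|$ from the poles of $R_J$; at an end of $I'$ we let it protrude for this purpose. Let $R_J^\circ$ be the sum of the principal parts of $R_J$ inside the rectangle. Cauchy's formula on slightly smaller and slightly larger rectangles gives
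\[
[R_J^\circ]\le C\ \text{ on } I'\setminus J^\circ,\qquad [R_J-R_J^\circ]\le C\ \text{ on } J^\circ .
\]

Put $R=Y_\lambda+\sum_JR_J^\circ$, where the sum has at most $n_0$ terms. Then $[X-R]_{I'}\le C$. For each pole of $R$, the nearest point of $I'$ lies in some $J^\circ$, at distance at most $C|J^\circ|$ from the pole. On $J^\circ$ we have $\delta(X,X_J')=0$. Lemma~\ref{lem:poles} therefore gives a rational rotation $U$ with $[UX]_{I'}\le C$, and $\delta(UX,\Gamma)=\delta(X,\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:count}
Every large interval $I'$ satisfies $\beta(I')\le C$.
\end{lemma}

\begin{proof}
Put $A_0=2^m$ and $A_{n+1}=\Psi(A_n)$. By \eqref{eq:contact}, intervals of length at most $h$ have $\beta\le A_0$. We claim that if $I'$ is large and $\beta(I')>A_n$, then for some $\lambda\in I'$ at least $n$ exceptional members of $\mathcal W_\lambda$ meet $I'$. Taking $n=n_0+1$ then proves the lemma.

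The case $n=0$ is empty. For $n\ge1$, consider the subintervals of $I'$ with $\beta>A_{n-1}$. Their lengths have an infimum $\sigma\ge h$. Choose one of them, $I''$, with $|I''|<2\sigma$. By induction there is $\lambda\in I''$ such that $n-1$ exceptional members of $\mathcal W_\lambda$ meet $I''$.

By Lemma~\ref{lem:merge} for $I'$ and this $\lambda$, some exceptional $J\in\mathcal W_\lambda$ has $\beta(J\cap I')>A_{n-1}$. Then $|J|\ge\sigma$, so $\operatorname{dist}(J,\lambda)>4\sigma>|I''|$ by \eqref{eq:position}. Thus $J$ misses $I''$, and it is an $n$th exceptional interval meeting $I'$.
\end{proof}

\subsection{End of the proof}

We use a stopping scale in the manner of Fefferman and Phong \cite{FP} and Bony \cite{Bony}. For a large constant $K$, let
\[
\rho(\lambda)=h+\sup_{t\in E}\Big(\big(|\Gamma(t)|/K\big)^{1/m}-|t-\lambda|\Big)_+ .
\]
This function is finite and $1$-Lipschitz, and $|\Gamma|\le K\rho^m$ on $E$.

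Let $t_0$ be the left end of $I$ and put $t_{i+1}=t_i+\rho(t_i)/10$. Use the intervals $I_i=[t_i,t_{i+2}]\cap I$ up to the first one that reaches the right end of $I$. On $I_i$ we have $\rho\asymp\rho(t_i)$ and $\rho\ge2|I_i|$. If there is more than one interval, then $I_i$ and its overlaps all have length $\asymp\rho(t_i)$.

If $\rho(t_i)\le Kh$, put $X_i=0$. Its error on $E\cap I_i$ is at most $Ch^m$.

Otherwise we show that $I_i$ is large. Let $\lambda\in I_i$. Since $\rho(\lambda)>2h$, there is $t\in E$ with
\[
|\Gamma(t)|\ge Ks^m,\qquad s=\rho(\lambda)/2+|t-\lambda|\ge h+|t-\lambda| .
\]
By \eqref{eq:contact}, $|Y_\lambda(t)|\ge(K-1)s^m$. If $J\in\mathcal W_\lambda$ meets $I_i$, then $|J|\le s$ and $\operatorname{dist}(t,J)\le2s$. Since $\deg Y_\lambda<m$,
\[
(K-1)s^m\le|Y_\lambda(t)|\le C(m)\,(s/|J|)^m\sup_J|Y_\lambda| .
\]
For large $K$ this is \eqref{eq:large}. Lemma~\ref{lem:count} now gives $X_i$ with $[X_i]_{I_i}\le C$ and error at most $Ch^m$.

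If there is only one interval, we are done. Otherwise $|X_i|\le C|I_i|^m$ on $E\cap I_i$, so $\|X_i\|_{I_i}\le C$ by Fact 4. Apply Lemma~\ref{lem:glue} with $Y=0$ on each overlap $[t_{i+1},t_{i+2}]$. The resulting function has $[X]_I\le C$ and $\delta(X,\Gamma)\le Ch^m$ on $E$. \qed

\section{Proof of Theorem \ref{thm:rankone}}\label{app:rankone}

We build a rank-one Gramian whose smooth factors encode factors of the $N\times N$ matrix $\Delta=\operatorname{diag}(1+t^2,1,\dots,1)$, whose determinant is not a square.

\paragraph{A two-parameter family.}
Let $\zeta=1+t^2$, let $e_j=2^j-2$ for $1\le j\le N$, and let $e=e_N$. Then $2e<m$. The sums $e_j+e_l$ with $j\le l$ are distinct even numbers. For $\eta,\tau\in(0,1]$ put
\[
f_j=\eta^{e-e_j}\zeta^{e_j},\qquad a_j=\sum_{l\le j}\Delta_{ll}f_l^2,\qquad a=a_N=f^T\Delta f .
\]
For $j<N$ put
\[
\gamma_j=\eta^{e_j-e}\zeta^{-e_{j+1}},\qquad b_j=\gamma_j(a-a_j).
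\]
Each $b_j$ is a polynomial, because $\zeta^{2e_{j+1}}$ divides $a-a_j$. Define
\[
v=(\tau^{-1},b_1/a,\dots,b_{N-1}/a)^T,\qquad X_{\eta,\tau}=(tf_1,f_1,f_2,\dots,f_N)^Tv^T .
\]
Then $G_{\eta,\tau}=X_{\eta,\tau}^TX_{\eta,\tau}=avv^T$ has rank one.

Call a rational function \emph{mild} if it vanishes at infinity and equals $p/(a\zeta^{2e})$, where the coefficients of $p$ are bounded uniformly in $\eta$ and $\tau$. The polynomial $a$ is monic of degree $4e$, has bounded coefficients, and satisfies $a\ge\zeta^{2e}$. So each derivative of a mild function is uniformly bounded on $\R$.

The coefficients of $a_j$ are $O(\eta^{2e-2e_j})$. Hence, in
\begin{equation}\label{eq:bj}
b_j/a=\gamma_j-\gamma_ja_j/a,
\end{equation}
the last term is mild, and it stays mild when multiplied by $tf_1$ or by any $f_l$. The function $f_l\gamma_j=\eta^{e_j-e_l}\zeta^{e_l-e_{j+1}}$ is a polynomial if $l>j$ and is mild if $l\le j$. The function $tf_1\gamma_j$ is mild too. So every entry of $X_{\eta,\tau}$ is a polynomial of degree at most $2e$ plus a mild function.

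The first row of $G_{\eta,\tau}$ is polynomial. For $j\le l$,
\[
b_jb_l/a=\gamma_j\gamma_l(a-a_l)-\gamma_j\gamma_la_j(a-a_l)/a .
\]
The first term is a polynomial. The second is mild, because $\gamma_j\gamma_la_j$ has coefficients $O(\eta^{e_l-e_j})$ and vanishes at infinity. All these polynomials have degree at most $4e<2m$. Therefore
\begin{equation}\label{eq:uniform}
|X_{\eta,\tau}^{(m)}|\le C,\qquad |G_{\eta,\tau}^{(2m)}|\le C\qquad\text{on }\R .
\end{equation}

\paragraph{Factors with $N$ rows are not uniformly smooth.}
Suppose that for some $A$, every $G_{\eta,\tau}$ has a real $N$-row factor on $[-1,1]$ with $[X]\le A$. Such a factor has the form $x_\tau v^T$, with
\[
|x_\tau|^2=a,\qquad [x_\tau]\le\tau A,\qquad [x_\tau b_j/a]\le A .
\]
Fix $\eta$ and let $\tau\to0$. By Fact 4 we obtain $x\in\R^N[t]$ of degree less than $m$, with $x^Tx=a$ and $[xb_j/a]\le A$. The coefficients of $x$ are bounded uniformly in $\eta$. By \eqref{eq:bj}, $[x\gamma_j]\le C$.

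For $1\le j<N$, let $\rho_j$ be the remainder of $x$ modulo $\zeta^{e_{j+1}}$. The map $\rho\mapsto[\rho\,\zeta^{-e_{j+1}}]_{[-1,1]}$ is a norm on the fixed finite-dimensional space of remainders. So the coefficients of $\rho_j$ are $O(\eta^{e-e_j})$. Put $\rho_0=0$ and $\rho_N=x$. Then $\rho_j-\rho_{j-1}$ is divisible by $\zeta^{e_j}$ and is $O(\eta^{e-e_j})$. Summing over $j$ gives
\[
x=\Xi f,
\]
where $\Xi$ is an $N\times N$ polynomial matrix whose degree and coefficients are bounded uniformly in $\eta$.

Let $H=\Xi^T\Xi-\Delta$, so that $f^THf=0$. Near $t=i$, the function $\zeta$ is a holomorphic coordinate. Expand $H=\sum_{p\ge0}H_p\zeta^p$. Each $H_p$ is symmetric and bounded uniformly in $\eta$, and
\[
\sum_{j,l,p}(H_p)_{jl}\,\eta^{-e_j-e_l}\zeta^{e_j+e_l+p}=0 .
\]
Fix $j,l$ and $p\in\{0,1\}$. The coefficient of $\zeta^{e_j+e_l+p}$ involves only the pair $\{j,l\}$ and pairs whose sum of exponents is smaller by at least two. Multiplying it by $\eta^{e_j+e_l}$ gives $(H_p)_{jl}=O(\eta^2)$.

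Let $\eta\to0$ along a subsequence on which $\Xi$ converges. The limit satisfies $\Xi^T\Xi=\Delta+O(\zeta^2)$, so $(\det\Xi)^2=\zeta+O(\zeta^2)$. The square of a polynomial cannot have a simple zero at $i$. Hence no such $A$ exists.

\paragraph{A single Gramian.}
For each $n\ge1$, choose $\eta,\tau$ such that every real $N$-row factor of $G_{\eta,\tau}$ on $[-1,1]$ has $[X]>n^2$. Let $\chi$ be a fixed smooth bump equal to one on $[-1,1]$, and multiply $X_{\eta,\tau}$ by $\chi(t/s)$. The entries of $X_{\eta,\tau}$ are rational and grow at most like $|t|^{2e}$, with $2e<m$. So for large $s$, the product and its Gramian still satisfy \eqref{eq:uniform}, with $2C$ in place of $C$.

Rescale the product so that its support lies in $(\frac1{n+1},\frac1n)$, and divide it by $n$. Let $X$ be the sum of these functions over $n$, and let $G=X^TX$. The supports are disjoint. The derivatives of the summands up to order $m$, and those of their Gramians up to order $2m$, tend to zero uniformly. So $X\in C^m$, $G\in C^{2m}$, and $\operatorname{rank}G\le1$. Any real $N$-row factor of $G$ has seminorm greater than $n$ on $(\frac1{n+1},\frac1n)$ for every $n$, so its $m$th derivative is not bounded near $0$. \qed

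\end{document}
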